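\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem*{maintheorem}{Main Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{property}[theorem]{Property}

\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\nl}{null}
\DeclareMathOperator{\tr}{tr}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\mathcal E}
\newcommand{\bs}{\mathsf s}
\newcommand{\ba}{\mathsf a}
\newcommand{\bb}{\mathsf b}
\newcommand{\bc}{\mathsf c}
\newcommand{\bp}{\mathsf p}
\newcommand{\bq}{\mathsf q}

\title{The Best Backward Error Attainable in Polynomial Time\\ for LU Factorization Without Permutations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A nullity condition characterizes the matrices that factor as $A=LU$ without permutations, but the algorithms based on it are numerically unstable. We determine how accurately such a factorization can be computed in polynomial time, up to powers of the dimension $n$ and assuming $\mathrm{NP}\ne\mathrm{RP}$. For $\|A\|\le1$ and unit roundoff $u$, we measure triangular factors by the usual backward error bound $\|A-LU\|+u\|L\|\|U\|$. We give a randomized $O(n^3)$ algorithm that uses at most twice the working precision plus $O(\log n)$ bits. If $A$, of any rank, has an exact factorization with bounded factors, the algorithm attains an error of order $u$. If we only know that some factors have error $u$, it attains $u^{2/3}$, and we prove that attaining any better exponent is NP-hard. More generally, when an error $u^\alpha$ is possible, with $\alpha\in(1/2,1]$ rational, the best exponent attainable in polynomial time is exactly $(1+\alpha)/3$.
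\end{abstract}

\noindent\textbf{Keywords:} LU factorization, Rank-deficient matrices, Backward stability, Growth factor, NP-hardness

\bigskip

It is known exactly when a square matrix $A$ is the product of a lower triangular matrix $L$ and an upper triangular matrix $U$. The criterion is due to Okunev and Johnson~\cite{OJ}. In the form given by Darve~\cite{Darve}, it requires that for all $k$:
\begin{equation}\label{eq:null}
\nl(A[1:k,1:k])\le\nl(A[:,1:k])+\nl(A[1:k,:]^T).
\end{equation}
Another proof appears in~\cite{RPM}, and the non-uniqueness of the factors is studied in~\cite{DJM}.

The numerical problem is much less understood. An arbitrarily small perturbation can destroy~\eqref{eq:null}. Okunev and Johnson point out that rounding errors can defeat their algorithm, and Darve leaves the construction of a backward stable algorithm as an open problem.

This paper gives such an algorithm and determines the limit of what any efficient algorithm can do. Let $u=2^{-\ell}$ be the unit roundoff. Rounding $L$ and $U$, or solving triangular systems with them, perturbs their product by at most $u\|L\|\|U\|$ times a polynomial in $n$~\cite[Chapters~8 and~9]{Higham}. We therefore define the error of a pair of triangular factors, and the best possible error, by
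\[
\err_u(L,U)=\|A-LU\|+u\|L\|\|U\|,\qquad \beta_u(A)=\min_{L,U}\err_u(L,U).
\]
As in~\cite{OJ}, neither factor has to be invertible or have a unit diagonal.

\begin{maintheorem}
Fix a rational number $\alpha\in(1/2,1]$. Consider the inputs $(A,u)$, where $A$ is a rational matrix of size $n$, $\|A\|\le1$, $u=2^{-\ell}$, and $\beta_u(A)\le u^\alpha$.
\begin{enumerate}
\item There is a randomized algorithm that performs $O(n^3)$ floating-point operations with $\frac43\ell+O(\log n)$ bits of precision and returns, with probability at least $1/2$, factors with $\ell$-bit entries such that
\[ \err_u(L,U)=O\bigl(n^8\,u^{(1+\alpha)/3}\bigr). \]
\item Let $d$ and $\alpha'>(1+\alpha)/3$ be constants. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm achieves $\err_u(L,U)\le n^du^{\alpha'}$ with probability at least $1/2$ on all these inputs. This holds even when $1/u$ is bounded by a suitable polynomial in $n$.
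\end{enumerate}
\end{maintheorem}

The case $\alpha=1$ concerns matrices that agree to working precision with a product of bounded triangular matrices. Apart from $O(\log n)$ bits, an efficient algorithm can guarantee two thirds of the digits and no more, whatever precision it uses internally.

\begin{table}[htbp]
\centering
\begin{tabular}{ll}
\toprule
$\|A\|$, $\|A\|_F$ & Spectral and Frobenius norms (all matrices are real)\\
$\sigma_k(A)$, $\nl(A)$ & $k$-th largest singular value; dimension of the kernel\\
$A[1:k,:]$, $A[:,1:k]$ & First $k$ rows; first $k$ columns\\
$A_k$, $T_k$ & Leading $k\times k$ blocks of $A$ and $T$\\
$(\eps,K)$-factorizable & $\|A-LU\|\le\eps$ and $\|L\|\|U\|\le K$ for some triangular $L$, $U$\\
Gaussian matrix & Matrix with independent $N(0,1)$ entries\\
$O(x)$ & Quantity whose norm is at most $x$ times an absolute constant\\
\bottomrule
\end{tabular}
\caption{Notation. We call $\|A-LU\|$ the residual and $\|L\|\|U\|$ the growth.}
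\end{table}

\paragraph{Elimination in a fixed order.}
The usual way to avoid permutations is to perturb the matrix. Stewart~\cite{Stewart} modifies small pivots, and the static pivoting of Li and Demmel~\cite{LD} replaces them by quantities of order $\sqrt u$. The smoothed analysis of Sankar, Spielman, and Teng~\cite{SST} implies that additive Gaussian noise gives an error $n^{O(1)}\sqrt u$ on every matrix. Additive noise can do no better than $\sqrt u$ even on some matrices with exact factors of norm one. Random multipliers~\cite{PQY} make elimination safe for well-conditioned matrices, but they yield factors of a transformed matrix. We combine the two ideas, using multipliers close to the identity together with much smaller additive noise.

The closest hardness result we know is that of Shah and Urschel~\cite{SU}: it is NP-complete to decide whether some ordering of the rows gives growth factor one. In our problem the ordering is fixed, and the difficulty lies in the choice of a small perturbation.

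Our contributions are the following:
\begin{itemize}
\item Algorithm: if $\|A\|\le1$ and $A$ is $(\eps,K)$-factorizable with $1\le K\le1/\eps$, we find factors with residual $\sqrt{\eps/K}$ and growth $K$, up to powers of $n$.
\item Backward stability: with about twice the working precision, this algorithm is as stable as the best exact factorization of $A$, up to a power of $n$.
\item Optimality: improving on this trade-off by more than a fixed power of $n$ is NP-hard, even for $(\eps,1)$-factorizable matrices.
\item Limits of block-by-block criteria: the natural approximate version of~\eqref{eq:null} implies this trade-off and nothing better. This statement needs no complexity assumption.
\end{itemize}
We have not optimized the powers of $n$. The computed factors are in general dense and not rank revealing.

\paragraph{Organization of paper.}
Section~\ref{sec:classical} collects the known results that we use. Section~\ref{sec:alg} analyzes the algorithm, and Section~\ref{sec:hard} proves its optimality. A lemma on Gaussian matrices is proved in the appendix.

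\section{Classical results}\label{sec:classical}

Step $k$ of Gaussian elimination without pivoting subtracts a rank one matrix $R_k=L[:,k]\,U[k,:]$ from the current Schur complement of a matrix $T$. The first $k$ pivots are non-zero if and only if $T_1,\dots,T_k$ are non-singular, and then
\begin{equation}\label{eq:phi}
R_1+\dots+R_k=\Phi_k(T),\qquad\text{where}\quad \Phi_k(T)=T[:,1:k]\;T_k^{-1}\;T[1:k,:].
\end{equation}
We \emph{balance} the factors by multiplying $L[:,k]$ and $U[k,:]$ by reciprocal powers of two, so that their norms agree within a factor of $4$. If $\|\Phi_k(T)\|\le\Gamma$ for all $k$, then $\|R_k\|\le2\Gamma$ and the balanced factors satisfy $\|L\|_F\|U\|_F=O(n\Gamma)$.

\begin{theorem}[\cite{DS,SST}]\label{thm:gauss}
Let $G$ be a Gaussian matrix of size $n$. Then $\mathbb E\|G\|\le2\sqrt n$. For any fixed $A$ and $\sigma,x>0$, we have $\Pr(\|(A+\sigma G)^{-1}\|\ge x)\le2.35\sqrt n/(x\sigma)$.
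\end{theorem}

Applying this to the leading blocks of $A+\sqrt u\,G$ and using~\eqref{eq:phi} gives factors with error $n^{O(1)}\sqrt u$ whenever $\|A\|\le1$. This is why the Main Theorem only considers $\alpha>1/2$.

A family $\mathcal S$ of three-element subsets of $\{1,\dots,m\}$ is \emph{splittable} if some $x\in\{\pm1\}^m$ is non-constant on every member of $\mathcal S$.

\begin{theorem}[\cite{Lovasz,Schaefer}]\label{thm:split}
Deciding whether a family of triples is splittable is NP-complete.
\end{theorem}

For rounding errors we use the standard model of binary floating-point arithmetic, without overflow or underflow~\cite[Chapter~2]{Higham}.

\section{A backward stable algorithm}\label{sec:alg}

We use four positive parameters throughout the paper, related by
\begin{equation}\label{eq:param}
K\ge1,\qquad \eps\le1/K,\qquad \eta=\sqrt{\eps/K},\qquad \tau=\sqrt{\eps K}.
\end{equation}
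Thus $\eps=\eta\tau$, $\tau=K\eta$, and $\eps\le\eta\le\tau\le1$.

We start with an example. The matrix $A$ below, taken from~\cite{Darve}, has factors of norm one:
\[
A=\begin{pmatrix}0&0&0\\0&0&1\\0&1&0\end{pmatrix},\qquad
T=\begin{pmatrix}\eps&\eta&0\\\eta&0&1\\0&1&0\end{pmatrix}.
\]
Additive noise does not find such factors. The matrix $A+\sigma G$ has a determinant of order $\sigma$ and a leading $2\times2$ minor of order $\sigma^2$, so its last pivot is of order $1/\sigma$. The perturbation $T$ uses two different scales, and its pivots are $\eps$, $-1/K$, and $K$. So an error $\eps$ in the corner is compatible with growth $K$, provided we accept a residual $\eta$.

The following algorithm produces these two scales without making any rank decision.

\medskip
\noindent\textbf{Algorithm 1.} The input is $A$, $\eps$, and $K$.
\begin{enumerate}
\item Draw independent Gaussian matrices $G_1,G_2,G_3$ of size $n$ and form
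\[ T=A+\eta\,(G_1A+AG_2)+\sqrt2\,\eps\,G_3. \]
\item Apply Gaussian elimination without pivoting to $T$.
\item Balance the factors.
\end{enumerate}

The analysis only needs a condition on each $k$ separately.

\begin{property}\label{prop:local}
For every $k=1,\dots,n$, there is a matrix $B$, depending on $k$, such that
\[
\rk(B)\le k,\qquad\|B\|\le K,\qquad\|(A-B)[1:k,:]\|\le\eps,\qquad\|(A-B)[:,1:k]\|\le\eps.
\]
\end{property}

Every $(\eps,K)$-factorizable matrix has this property: take $B=L[:,1:k]\,U[1:k,:]$, which agrees with $LU$ in the first $k$ rows and the first $k$ columns.

\begin{theorem}\label{thm:alg}
There is an absolute constant $c>0$ for which the following holds. Assume~\eqref{eq:param}, and let $A$ satisfy $\|A\|\le1$ and Property~\ref{prop:local}. Run Algorithm~1 with unit roundoff $u'\le c\,n^{-15}\eta^2$. With probability at least $1/2$, no pivot vanishes and the computed factors satisfy
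\[
\|A-LU\|=O(\sqrt n\,\eta),\qquad \|L\|_F\|U\|_F=O(n^8K).
\]
\end{theorem}

The proof has three steps. We first turn Property~\ref{prop:local} into a singular value inequality. We then show that this inequality controls the leading blocks of $T$. Finally, we account for rounding.

\subsection{A singular value form of the nullity condition}

Fix $k$ and define
\[
D_r=\bigl(A[1:k,:]\,A[1:k,:]^T+\tau^2I\bigr)^{1/2},\qquad
D_c=\bigl(A[:,1:k]^TA[:,1:k]+\tau^2I\bigr)^{1/2},
\]
\[
\mathcal N=\begin{pmatrix}K\,D_r^{-1}A_kD_c^{-1}&\tau D_r^{-1}\\ \tau D_c^{-1}&0\end{pmatrix}.
\]
As $\tau\to0$, the off-diagonal blocks tend to the orthogonal projections onto the kernels of $A[1:k,:]^T$ and $A[:,1:k]$. The limit of $\mathcal N$ has rank $\rk(A_k)+\nl(A[1:k,:]^T)+\nl(A[:,1:k])$. Condition~\eqref{eq:null} says that this rank is at least $k$. The next lemma is a quantitative version of that statement.

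\begin{lemma}\label{lem:null}
Property~\ref{prop:local} implies $\sigma_k(\mathcal N)\ge1/6$.
\end{lemma}

\begin{proof}
Write $B=XY$, where $X$ has $k$ columns and $\|X\|,\|Y\|\le\sqrt K$. Take polar decompositions
\[ \sqrt K\,X[1:k,:]=PW_1,\qquad \sqrt K\,Y[:,1:k]=W_2Q, \]
with $P,Q$ positive semidefinite and $W_1,W_2$ orthogonal. Set $W=W_1W_2$. Since $K\eps=\tau^2$, we have
\[ KA_k=PWQ+\tau^2E,\qquad\|E\|\le1. \]
Let $\tilde D_r=(P^2+\tau^2I)^{1/2}$ and $\tilde D_c=(Q^2+\tau^2I)^{1/2}$. Every vector $v$ satisfies $\|v^TA[1:k,:]\|\le\|Pv\|+\eps\|v\|$. Since $\eps\le\tau$, this gives $D_r^2\preceq3\tilde D_r^2$, that is, $\|\tilde D_r^{-1}D_r\|\le\sqrt3$. In the same way, $\|D_c\tilde D_c^{-1}\|\le\sqrt3$.

The matrices $C_1=P\tilde D_r^{-1}$, $S_1=\tau\tilde D_r^{-1}$, $C_2=Q\tilde D_c^{-1}$, and $S_2=\tau\tilde D_c^{-1}$ are positive semidefinite and satisfy $C_i^2+S_i^2=I$. Define
\[
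\tilde{\mathcal N}=\begin{pmatrix}\tilde D_r^{-1}D_r&0\\0&I\end{pmatrix}\mathcal N\begin{pmatrix}D_c\tilde D_c^{-1}&0\\0&I\end{pmatrix}
=\begin{pmatrix}C_1WC_2+S_1ES_2&S_1\\S_2&0\end{pmatrix}.
\]
We multiply this matrix on the right by
\[
J=\begin{pmatrix}I\\S_1WC_2-ES_2\end{pmatrix}
\qquad\text{and obtain}\qquad
\tilde{\mathcal N}J=\begin{pmatrix}(C_1+S_1^2)WC_2\\S_2\end{pmatrix}.
\]
We have $C_1+S_1^2\succeq C_1^2+S_1^2=I$. So $\|\tilde{\mathcal N}Jv\|^2\ge\|C_2v\|^2+\|S_2v\|^2=\|v\|^2$ for all $v$. Moreover, $\|Jv\|^2\le\|v\|^2+(\|C_2v\|+\|S_2v\|)^2\le3\|v\|^2$. Therefore $1\le\sigma_k(\tilde{\mathcal N}J)\le3\sqrt3\,\sigma_k(\mathcal N)$.
\end{proof}

\subsection{The random perturbation}

Set $t=1/(64n^3)$, $s=t^2/6$, and $\Gamma=1800\,nK/s=O(n^7K)$.

\begin{proposition}\label{prop:random}
Under the assumptions of Theorem~\ref{thm:alg}, the following hold together with probability at least $1/2$.
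\begin{enumerate}
\item $\|G_1\|+\|G_2\|+\sqrt2\|G_3\|\le28\sqrt n$, and hence $\|T-A\|\le28\sqrt n\,\eta$.
\item If $\|T'-T\|\le s\eps/2$, then for all $k$ the block $T'_k$ is non-singular and $\|\Phi_k(T')\|\le\Gamma$.
\end{enumerate}
\end{proposition}

\begin{proof}
By Theorem~\ref{thm:gauss} and Markov's inequality, the first statement fails with probability at most $1/4$.

Fix $k$. In distribution, the leading block of $\sqrt2\,G_3$ is the sum of two independent Gaussian matrices $G'$ and $G''$. So $T_k$ is distributed as
\[
A_k+\eta\bigl(G_1[1:k,:]\,A[:,1:k]+\tau G'\bigr)+\eta\bigl(A[1:k,:]\,G_2[:,1:k]+\tau G''\bigr).
\]
The first bracket has independent centered Gaussian rows with covariance $D_c^2$. The second has independent centered Gaussian columns with covariance $D_r^2$. Thus $T_k$ is distributed as $A_k+\eta H_1D_c+\eta D_rH_2$, where $H_1,H_2$ are independent Gaussian matrices of size $k$. Since $K\eta=\tau$, the matrix $KD_r^{-1}T_kD_c^{-1}$ is distributed as
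\[
\begin{pmatrix}I&H_2\end{pmatrix}\mathcal N\begin{pmatrix}I\\H_1\end{pmatrix}.
\]
Apply Lemma~\ref{lem:small} of the appendix with $H_1$. Then condition on $H_1$, transpose, and apply it with $H_2^T$. Together with Lemma~\ref{lem:null}, this gives
\begin{equation}\label{eq:smin}
\sigma_k\bigl(KD_r^{-1}T_kD_c^{-1}\bigr)\ge s
\end{equation}
except with probability $16k^2t\le1/(4n)$. So with probability at least $1/2$, the first statement holds and~\eqref{eq:smin} holds for every $k$.

Assume this event, let $\|T'-T\|\le s\eps/2$, and set $Y=KD_r^{-1}T'_kD_c^{-1}$. The inverses of $D_r$ and $D_c$ have norm at most $1/\tau$, and $K\eps=\tau^2$. So~\eqref{eq:smin} gives $\sigma_k(Y)\ge s/2$, and
\[
\Phi_k(T')=K\,\bigl(T'[:,1:k]\,D_c^{-1}\bigr)\,Y^{-1}\,\bigl(D_r^{-1}T'[1:k,:]\bigr).
\]
By the definition of $D_r$ and $D_c$, each bracket has norm at most $1+\|T'-A\|/\tau\le30\sqrt n$. Therefore $\|\Phi_k(T')\|\le\Gamma$.
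\end{proof}

\subsection{Rounding errors}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Assume the event of Proposition~\ref{prop:random}. Let $S_0$ be the computed value of $T$. The standard bounds for sums and products give $S_0-T=O(n^3u')$, including the rounding of the input and of the Gaussian samples. For small $c$, this has norm at most $s\eps/4$.

Let $S_k$ be the computed Schur complement after step $k$, padded with zeros to size $n$. When the pivot $S_{k-1}[k,k]$ is non-zero, define
\[ R_k=S_{k-1}[:,k]\,S_{k-1}[k,:]\,/\,S_{k-1}[k,k]. \]
Each entry is updated by one division, one multiplication, and one subtraction. So
\[
S_k=S_{k-1}-R_k+\Delta_k,\qquad \|\Delta_k\|=O(\sqrt n\,u')\,(\|S_{k-1}\|+\|R_k\|).
\]
The computed factors satisfy $\|L[:,k]\,U[k,:]-R_k\|\le u'\|R_k\|$.

We prove by induction on $k$ that pivot $k$ is non-zero, that $\|R_1+\dots+R_k\|\le\Gamma$, and that $\|\Delta_k\|\le s\eps/(4n)$. Assume this for the earlier steps. Then
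\[ T'=S_0+\Delta_1+\dots+\Delta_{k-1}=R_1+\dots+R_{k-1}+S_{k-1} \]
is within $s\eps/2$ of $T$. Each $R_j$ has rank one, vanishes in the first $j-1$ rows and columns, and has a non-zero $(j,j)$ entry. So exact elimination on $T'$ removes $R_1,\dots,R_{k-1}$ and leaves $S_{k-1}$. By Proposition~\ref{prop:random} and~\eqref{eq:phi}, pivot $k$ is non-zero and $\|R_1+\dots+R_k\|\le\Gamma$. It follows that $\|R_k\|\le2\Gamma$ and $\|S_{k-1}\|\le\|T'\|+\Gamma\le2\Gamma$. Since $K\eta^2=\eps$, we get
\[ \|\Delta_k\|=O(n^{7.5}Ku')=O(c\,n^{-7.5}\eps). \]
This is at most $s\eps/(4n)$ for small $c$, which completes the induction.

Since $S_n=0$, we obtain $\|LU-T\|\le s\eps/2+2nu'\Gamma=O(\eps)$. Hence $\|A-LU\|=O(\sqrt n\,\eta)$. Balancing is exact and gives $\|L\|_F\|U\|_F=O(n\Gamma)$.
\end{proof}

\subsection{Consequences}

Rounding the factors to working precision $u$ changes their product by at most $3u\|L\|_F\|U\|_F$. The rounded output of Algorithm~1 therefore satisfies
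\begin{equation}\label{eq:total}
\err_u(L,U)=O(\sqrt n\,\eta+n^8uK).
\end{equation}

\begin{corollary}[Backward stability]\label{cor:stable}
Let $\|A\|\le1$ and $1\le K\le1/u$. Assume that $A=L_0U_0$ with triangular factors satisfying $\|L_0\|\|U_0\|\le K$, or only that $A$ is $(Ku^2,K)$-factorizable. Using $2\ell+O(\log n)$ bits internally, Algorithm~1 gives $\ell$-bit factors with $\err_u(L,U)=O(n^8Ku)$, with probability at least $1/2$.
\end{corollary}

\begin{proof}
Take $\eps=Ku^2$, so that $\eta=u$, and use~\eqref{eq:total}.
\end{proof}

For comparison, the exact factors have $\err_u(L_0,U_0)=u\|L_0\|\|U_0\|$. No assumption is made on the rank or the conditioning of $A$ or of its blocks. If $K$ is unknown, we can try $K=1,2,4,\dots,1/u$ and keep the best output. Repetition reduces the failure probability in the same way.

\begin{proof}[Proof of the Main Theorem, part 1]
Choose
\begin{equation}\label{eq:choice}
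\eps=u^\alpha,\qquad K=u^{(\alpha-2)/3},\qquad \tau=u^{(2\alpha-1)/3},\qquad \eta=uK=u^{(1+\alpha)/3}.
\end{equation}
These values satisfy~\eqref{eq:param}. The matrix $A$ is $(u^\alpha,u^{\alpha-1})$-factorizable, and $u^{\alpha-1}\le K$ because $\alpha>1/2$. So Theorem~\ref{thm:alg} applies, and~\eqref{eq:total} is the claimed bound. The stated precision suffices because $\eta^2\ge u^{4/3}$.
\end{proof}

\section{Optimality of the trade-off}\label{sec:hard}

We now show that the residual $\eta$ and the growth $K$ cannot both be improved. The result below should be read side by side with Theorem~\ref{thm:alg}.

\begin{theorem}\label{thm:hard}
There is an absolute constant $c>0$ for which the following holds. Let $\mathcal S$ be a family of triples, and let $\eps,\eta,\tau,K$ be powers of two satisfying~\eqref{eq:param}. In polynomial time we can construct a rational matrix $A$, whose size $n$ depends only on $\mathcal S$, such that $c\le\|A\|\le1$ and:
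\begin{enumerate}
\item[(a)] If $\mathcal S$ is splittable, then $A$ is $(\eps,1)$-factorizable.
\item[(b)] If $\mathcal S$ is not splittable, then $A$ is not $(cn^{-3}\eta,\;cn^{-3}K)$-factorizable.
\item[(c)] In both cases, $A$ satisfies Property~\ref{prop:local} with $(\eps,1)$ in place of $(\eps,K)$.
\end{enumerate}
\end{theorem}

\subsubsection*{Informal description: a variable hidden in the residual}

Replace the corner entry $\eps$ of the $3\times3$ matrix $T$ of Section~\ref{sec:alg} by $\eps z$. The pivots become $\eps z$, $-1/(Kz)$, and $Kz$. The number $z$ can be chosen freely within a residual of order $\eps$, but the growth is much smaller than $K$ only if $z$ is close to $0$. We can extend this tridiagonal matrix so that the next pivots are
\[ -\frac1{Kz},\qquad\frac{z-f}{K},\qquad-\frac1{K(z-f)},\qquad K(z-f), \]
for any constant $f$. The same variable $z$ is now tested a second time.

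With blocks in place of scalars, $z$ becomes a matrix $Z$. Leading zero rows and columns make room for extra rank one terms, as observed in~\cite{OJ}. We use them to let test $t$ tolerate $r_t$ large singular values. The test then says that $Z-F_t$ is close to a matrix of rank $r_t$, for a matrix $F_t$ of our choice.

\subsection{Rank constraints}

We first show that such tests encode an NP-hard problem, with a margin for error. We use the standard representation of a sign vector $x$ by the rank one matrix $xx^T$.

\begin{lemma}\label{lem:rank}
From a family $\mathcal S$ of triples in $\{1,\dots,m\}$, we can compute in polynomial time rational matrices $F_1=0,F_2,\dots,F_N$ of size $m$ with $\|F_t\|\le2$, and integers $1\le r_t<m$, such that:
\begin{enumerate}
\item If $\mathcal S$ is splittable, some $Z$ with $\|Z\|=1$ satisfies $\rk(Z-F_t)\le r_t$ for all $t$.
\item If some $Z$, of any norm, satisfies $\sigma_{r_t+1}(Z-F_t)\le c_0/m^2$ for all $t$, then $\mathcal S$ is splittable.
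\end{enumerate}
Here $c_0>0$ is an absolute constant.
\end{lemma}

\begin{proof}
Set $r_1=1$. Consider the following linear forms in the entries of $Z$:
\[
0,\qquad z_{ij}-z_{ji}\ \ (i<j),\qquad z_{ii}-z_{11}\ \ (i>1),\qquad z_{ij}+z_{jl}+z_{li}+z_{11}\ \ (\{i,j,l\}\in\mathcal S).
\]
Each can be written as $8\tr(HZ)$ with $\|H\|\le1/2$. For each form, we add the constraint $F_t=(I+H)^{-1}$, $r_t=m-1$.

Assume that $x$ splits $\mathcal S$. The matrix $Z=xx^T/m$ has rank one and trace one, and all the forms vanish on it. So $\det(I-(I+H)Z)=1-\tr Z-\tr(HZ)=0$, and $Z-F_t$ is singular. This proves the first statement.

For the second, set $\rho=c_0/m^2$, with $c_0\le1/12$. The constraint $t=1$ gives unit vectors $v,w$ and $\lambda\ge0$ with $\|Z-\lambda vw^T\|\le\rho$. For every $H$, we get $\sigma_m((I+H)^{-1}-\lambda vw^T)\le2\rho$. So there is a unit vector $y$ with
\[ \|y-\lambda(w^Ty)(I+H)v\|\le3\rho. \]
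This implies $\lambda|w^Ty|\ge\frac23(1-3\rho)\ge\frac12$. Taking the inner product with $w$ and dividing by $\lambda|w^Ty|$, we find
\[ |\lambda^{-1}-w^T(I+H)v|\le6\rho. \]
Comparing with the case $H=0$ gives $|w^THv|\le12\rho$. So every form is $O(\rho)$ at $vw^T$.

In particular, $vw^T-wv^T=O(m\rho)$. Applying this matrix to $w$ gives $v-(v^Tw)w=O(m\rho)$, hence $v=\pm w+O(m\rho)$. So every form is $O(m\rho)=O(c_0/m)$ at $ww^T$. Summing the forms $w_i^2-w_1^2$ gives $1-mw_1^2=O(c_0)$, so $w_1^2\ge1/(2m)$ for small $c_0$.

Set $x_i=1$ if $w_i\ge0$, and $x_i=-1$ otherwise. If $x$ were constant on a triple of $\mathcal S$, the form of that triple would be at least $w_1^2\ge1/(2m)$ at $ww^T$. This is impossible for small $c_0$. So $x$ splits $\mathcal S$.
\end{proof}

\subsection{Construction of the matrix}

Set $\mu=1/K$ and $h_t=3m-r_t$. The index set begins with $3m$ \emph{spare} indices. These are followed by $N$ \emph{stages}, and then by a last block $\bs_{N+1}$ of size $m$. Stage $t$ consists of six blocks, in this order:
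\[
\begin{array}{c|cccccc}
\text{block}&\bs_t&\ba_t&\bp_t&\bq_t&\bb_t&\bc_t\\\hline
\text{size}&m&m&h_t&h_t&m&m
\end{array}
\]
Let $n_t=\sum_{j<t}(4m+2h_j)$. Stage $t$ occupies the indices $3m+n_t+1,\dots,3m+n_{t+1}$, and the total size is $n=4m+n_{N+1}\ge mN$.

We define a matrix $\tilde A$. Its non-zero blocks above the diagonal are, for $1\le t\le N$,
\[
\tilde A[\bs_t,\ba_t]=\tilde A[\bc_t,\bs_{t+1}]=\mu I,\qquad
\tilde A[\ba_t,\bb_t]=\tilde A[\bb_t,\bc_t]=I,\qquad
\tilde A[\bp_t,\bq_t]=I.
\]
The blocks below the diagonal are obtained by symmetry. The diagonal blocks are zero, except for
\[ \tilde A[\bs_{t+1},\bs_{t+1}]=\mu(F_t-F_{t+1}),\qquad1\le t<N. \]
Let $\Lambda$ be the diagonal matrix equal to $\tau$ on $\bs_1$ and to $1$ elsewhere, and set
\[ \hat A=\Lambda\tilde A\Lambda,\qquad A=\hat A/C_0. \]
Here $C_0\ge6$ is an absolute integer constant, chosen in the next subsection. We have $1\le\|\hat A\|\le6$.

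For a block $\mathsf x$, we denote by $E_{\mathsf x}$ the matrix formed by the columns of $I_n$ with indices in $\mathsf x$. We write
\[ \tilde A(Z)=\tilde A+\mu E_{\bs_1}ZE_{\bs_1}^T,\qquad\text{so that}\qquad \Lambda\tilde A(Z)\Lambda=\hat A+\eps E_{\bs_1}ZE_{\bs_1}^T. \]

\subsection{The rank constraints are sufficient}

\begin{proof}[Proof of Theorem~\ref{thm:hard}(a) and (c)]
Let $\|Z\|\le2$ and $W_t=Z-F_t$. Define $P_t=\mu E_{\bs_t}+E_{\bb_t}$, $Q_t=\mu E_{\bs_{t+1}}+E_{\bb_t}$, and
\begin{equation}\label{eq:stage}
\begin{aligned}
M_t={}&P_t\,(E_{\ba_t}^T+W_tE_{\bs_t}^T)+(E_{\ba_t}+E_{\bs_{t+1}}W_t)\,P_t^T\\
&+Q_t\,(E_{\bc_t}^T-W_tE_{\bs_t}^T)+(E_{\bc_t}-E_{\bs_{t+1}}W_t)\,Q_t^T
+E_{\bp_t}E_{\bq_t}^T+E_{\bq_t}E_{\bp_t}^T.
\end{aligned}
\end{equation}
The parts without $W_t$ are the off-diagonal blocks of $\tilde A$ listed above for this $t$. The parts with $W_t$ add up to
\[
(P_t-Q_t)W_tE_{\bs_t}^T+E_{\bs_{t+1}}W_t(P_t-Q_t)^T=\mu E_{\bs_t}W_tE_{\bs_t}^T-\mu E_{\bs_{t+1}}W_tE_{\bs_{t+1}}^T.
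\]
Since $W_1=Z$ and $W_{t+1}-W_t=F_t-F_{t+1}$, summing over $t$ gives
\begin{equation}\label{eq:sum}
\tilde A(Z)=M_1+\dots+M_N+(\mu E_{\bs_{N+1}}W_N)\,E_{\bs_{N+1}}^T.
\end{equation}

In the third product of~\eqref{eq:stage}, insert $V_tV_t^T$ after $Q_t$. Here $V_t$ is an orthogonal matrix of left singular vectors of $W_t$, in order of decreasing singular value. Now expand every product in~\eqref{eq:sum} into terms of the form column times row. Stage $t$ yields $4m+2h_t$ terms. We number them $n_t+1,\dots,n_{t+1}$, in the following order:
\begin{enumerate}
\item[(i)] the $2m$ terms of the first two products, and the first $r_t$ terms of the third;
\item[(ii)] for $i=1,\dots,h_t$, the $i$-th term of the fifth product and the $i$-th term of the sixth;
\item[(iii)] the remaining terms of the third product, and those of the fourth.
\end{enumerate}
The $m$ terms of the last product in~\eqref{eq:sum} come next, followed by $3m$ zero terms.

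Collect the columns in a matrix $X$ and the rows in a matrix $Y$, so that $\tilde A(Z)=XY$. The columns that come from stage $t$ form a matrix of norm $O(1)$, supported on stage $t$ and $\bs_{t+1}$. These supports are disjoint for stages of the same parity. So $\|X\|=O(1)$, and likewise $\|Y\|=O(1)$. We choose $C_0$ so that $\|X\|\|Y\|\le C_0$ in all cases.

Call term number $j$ \emph{admissible} if its column and its row both vanish at all indices less than $j$. We claim that all terms of stage $t$ are admissible if $\rk(W_t)\le r_t$.

Case (i): these terms have numbers at most $n_t+2m+r_t$, and they vanish at all indices up to $3m+n_t$.

Case (ii): the $i$-th pair has numbers at most $n_t+2m+r_t+2i$. It vanishes before the $i$-th index of $\bp_t$, which is $n_t+5m+i$. This suffices because $r_t+i\le r_t+h_t=3m$.

Case (iii): the last $m-r_t$ rows of $V_t^TW_t$ are zero. So these terms are supported on $\bb_t$, $\bc_t$, and $\bs_{t+1}$. The first index of $\bb_t$ is $n_t+5m+2h_t+1>n_{t+1}$.

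This proves the claim. The terms supported on $\bs_{N+1}$ that follow the last stage are always admissible.

For (a), take the matrix $Z$ of Lemma~\ref{lem:rank}(1). All terms are admissible. So $L=\Lambda X/C_0$ is lower triangular and $U=Y\Lambda$ is upper triangular. They satisfy $\|L\|\|U\|\le1$ and $\|A-LU\|=\eps/C_0$.

For (c), let $t$ be the stage containing the index $k$. Take $t=1$ if $k$ is a spare index, and $t=N$ if $k\in\bs_{N+1}$. Choose $Z=F_t$, so that $W_t=0$. The terms of earlier stages have numbers at most $k$. Those of stage $t$ are admissible. Those of later stages vanish at all indices up to $k$. So no term numbered above $k$ affects the first $k$ rows or columns. The matrix $B=\Lambda X[:,1:k]\,Y[1:k,:]\Lambda/C_0$ therefore meets the requirements of Property~\ref{prop:local}.
\end{proof}

\subsection{The rank constraints are necessary}

\begin{proof}[Proof of Theorem~\ref{thm:hard}(b)]
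Assume that $A$ is $(cn^{-3}\eta,cn^{-3}K)$-factorizable, and set $\kappa=C_0cn^{-3}$. We take $c$ small, so that in particular $\kappa\le1$. There are triangular $L,U$ such that $\Delta=LU-\hat A$ satisfies
\[ \|\Delta\|\le\kappa\mu\tau,\qquad\|L\|\|U\|\le\kappa/\mu. \]
Define $Z=\Delta[\bs_1,\bs_1]/\eps$. We will show that $Z$ satisfies the assumption of Lemma~\ref{lem:rank}(2).

Partition the indices into $\bs_1$ and its complement. The scaling $\Lambda^{-1}\Delta\Lambda^{-1}$ multiplies each of the three other blocks of $\Delta$ by at most $1/\tau$. Hence
\begin{equation}\label{eq:scaled}
\Lambda^{-1}LU\Lambda^{-1}=\tilde A(Z)+O(\kappa\mu).
\end{equation}
Fix $t$, let $k$ be the last index of $\bp_t$, and set
\[ B=\Lambda^{-1}L[:,1:k]\,U[1:k,:]\,\Lambda^{-1}. \]
This matrix has rank at most $k$. It agrees with~\eqref{eq:scaled} in its first $k$ rows and its first $k$ columns. Its trailing block, on the indices greater than $k$, has norm at most $\kappa/\mu$.

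The blocks from $\bs_1$ through $\bb_t$ contain $(k-3m)+h_t+m=k+m-r_t$ indices. So the vectors $y$ that are supported on these blocks and satisfy $By=0$ form a space $\mathcal Y$ of dimension at least $m-r_t$. Take a unit vector $y\in\mathcal Y$ and set $z=y[\bs_1]$.

By~\eqref{eq:scaled}, the first $k$ rows of $By=0$ give the following equations. We list each with its block row.
\begin{align}
\bs_1:&& Zz+y[\ba_1]&=O(\kappa),\label{eq:r1}\\
\ba_j\ (j\le t):&& \mu\,y[\bs_j]+y[\bb_j]&=O(\kappa\mu),\label{eq:r2}\\
\bc_j\ (j<t):&& y[\bb_j]+\mu\,y[\bs_{j+1}]&=O(\kappa\mu),\label{eq:r3}\\
\bb_j\ (j<t):&& y[\ba_j]+y[\bc_j]&=O(\kappa\mu),\label{eq:r4}\\
\bs_{j+1}\ (j<t):&& y[\bc_j]+(F_j-F_{j+1})\,y[\bs_{j+1}]+y[\ba_{j+1}]&=O(\kappa),\label{eq:r5}\\
\bp_j\ (j\le t):&& y[\bq_j]&=O(\kappa\mu),\label{eq:r6}\\
\bq_j\ (j<t):&& y[\bp_j]&=O(\kappa\mu).\label{eq:r7}
\end{align}

We now use the bound on the growth. Beyond index $k$, the vector $y$ is supported on $\bq_t$ and $\bb_t$. This part of $y$ is $O(\mu)$ by~\eqref{eq:r2} and~\eqref{eq:r6}. The trailing block of $B$ maps it to a vector of norm $O(\kappa)$. Block rows $\bq_t$ and $\bb_t$ of $By=0$ therefore give
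\begin{equation}\label{eq:r8}
y[\bp_t]=O(\kappa),\qquad y[\ba_t]=O(\kappa).
\end{equation}

Subtracting~\eqref{eq:r2} from~\eqref{eq:r3} shows that $y[\bs_j]=z+O(N\kappa)$ for $j\le t$. Then~\eqref{eq:r4} and~\eqref{eq:r5} give $y[\ba_j]=y[\ba_{j+1}]+(F_j-F_{j+1})z+O(N\kappa)$ for $j<t$. Summing these relations and using~\eqref{eq:r8}, we obtain
\[ y[\ba_j]=(F_j-F_t)z+O(N^2\kappa),\qquad j\le t. \]
Since $F_1=0$, equation~\eqref{eq:r1} becomes
\begin{equation}\label{eq:final}
(Z-F_t)z=O(N^2\kappa).
\end{equation}

It remains to bound $\|z\|$ from below. The formulas for $y[\bs_j]$ and $y[\ba_j]$, together with~\eqref{eq:r2}, \eqref{eq:r4}, and \eqref{eq:r6}--\eqref{eq:r8}, show that every block of $y$ is $O(\|z\|+N^2\kappa)$. At most $6N$ blocks are non-zero, so
\[ 1=\|y\|=O\bigl(\sqrt N\,\|z\|+N^{5/2}\kappa\bigr). \]
Since $n\ge mN$, we have $N^{5/2}\kappa\le C_0c/m^2$. For small $c$, it follows that $z\ne0$ and $1/\|z\|=O(\sqrt N)$.

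Thus $y\mapsto z$ is injective on $\mathcal Y$. By~\eqref{eq:final}, the bound $\|(Z-F_t)z\|=O(N^{5/2}\kappa)\|z\|$ holds on a subspace of dimension at least $m-r_t$. The min-max characterization of singular values gives
\[ \sigma_{r_t+1}(Z-F_t)=O(c/m^2). \]
For small $c$, this is at most $c_0/m^2$. The matrix $Z$ does not depend on $t$, so $\mathcal S$ is splittable by Lemma~\ref{lem:rank}.
\end{proof}

\subsection{Consequences}

\begin{proof}[Proof of the Main Theorem, part 2]
Let $\mathcal S$ be a family of triples. Take $\ell$ divisible by three times the denominator of $\alpha$, so that the parameters~\eqref{eq:choice} are powers of two. Let $A$ be the matrix of Theorem~\ref{thm:hard}. Note that $\beta_u(A/2)=\beta_u(A)/2$ and that $uK=\eta$. We get
\begin{align*}
\beta_u(A/2)&\le(\eps+u)/2\le u^\alpha&&\text{if $\mathcal S$ is splittable},\\
\beta_u(A/2)&\ge\tfrac12\,c\,n^{-3}u^{(1+\alpha)/3}&&\text{otherwise}.
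\end{align*}
Since $n$ does not depend on $u$ and $\alpha'>(1+\alpha)/3$, we can choose $\ell$ proportional to $\log n$ so that the second bound exceeds $4n^du^{\alpha'}$.

Run the assumed algorithm on $(A/2,u)$, stopping it at its polynomial time bound. If it returns triangular factors, estimate their error within a factor of $2$, and accept if the estimate is at most $2n^du^{\alpha'}$. This procedure accepts a splittable family with probability at least $1/2$ and never accepts any other family. By Theorem~\ref{thm:split}, $\mathrm{NP}=\mathrm{RP}$.
\end{proof}

The same argument shows that half of the digits are lost if we insist on polynomial growth. Fix $d,\gamma>0$. In Theorem~\ref{thm:hard}, take $K$ to be a large constant times $n^{d+3}$ and $\eps$ a sufficiently small inverse power of $n$. We find that, given an $(\eps,1)$-factorizable matrix, it is NP-hard to compute factors with growth $n^d$ and residual $n^d\eps^{1/2+\gamma}$. So the exponent $2$ in the tolerance $Ku^2$ of Corollary~\ref{cor:stable} cannot be lowered for any efficient algorithm, unless $\mathrm{NP}=\mathrm{RP}$.

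Our last consequence does not depend on any complexity assumption.

\begin{corollary}\label{cor:local}
There are a fixed size $n$ and a constant $c'>0$ with the following property. For all powers of two satisfying~\eqref{eq:param}, some matrix $A$ of size $n$ with $\|A\|\le1$ satisfies Property~\ref{prop:local} with parameters $(\eps,1)$, but is not $(c'\sqrt{\eps/K},\,c'K)$-factorizable.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:hard}(b) and (c) to the family of all triples in $\{1,\dots,5\}$, which is not splittable.
\end{proof}

\section{Conclusion}

Table~\ref{tab:summary} summarizes the results. In exact arithmetic, the existence of an LU factorization is decided by examining each leading block separately. Once a residual is allowed, different blocks may call for different perturbations of $A$. Algorithm~1 achieves what the separate conditions guarantee, and Theorem~\ref{thm:hard} shows that going further requires solving an NP-hard problem.

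\begin{table}[htbp]
\centering
\begin{tabular}{lll}
\toprule
Assumption on $A$, with $\|A\|\le1$ & Error $\err_u$ attained & Optimality\\
\midrule
Exact factors of growth $K\in[1,1/u]$ & $Ku$ & Matches those factors\\
$\beta_u(A)\le u$ & $u^{2/3}$ & Optimal unless $\mathrm{NP}=\mathrm{RP}$\\
$\beta_u(A)\le u^\alpha$, $\alpha\in(1/2,1]$ rational & $u^{(1+\alpha)/3}$ & Optimal unless $\mathrm{NP}=\mathrm{RP}$\\
\bottomrule
\end{tabular}
\caption{Errors attained by Algorithm~1, up to powers of $n$.}\label{tab:summary}
\end{table}

We leave open the correct powers of $n$, and whether the same errors can be attained deterministically or without extended precision.

\appendix
\section{Appendix}

The following lemma bounds the smallest singular value of a matrix with Gaussian entries whose covariance may be degenerate. Its proof adapts the standard argument based on the distance from one column to the span of the others; see~\cite{RV,SST}.

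\begin{lemma}\label{lem:small}
Let $B$ be a fixed matrix with $2k$ columns and $\sigma_k(B)>0$. Let $G$ be a Gaussian matrix of size $k$. For all $t>0$:
\[
\Pr\left(\sigma_k\left(B\begin{pmatrix}I\\G\end{pmatrix}\right)\le t\,\sigma_k(B)\right)\le8k^2t.
\]
\end{lemma}

\begin{proof}
We first record that a normal variable $\xi$ with mean $a$ and standard deviation $b\ge0$ satisfies
\begin{equation}\label{eq:anti}
\Pr(|\xi|\le x)\le\frac{2x}{\max(|a|,b)}.
\end{equation}
The bound $2x/b$ holds because the density is at most $1/b$. The bound $2x/|a|$ is trivial if $x\ge|a|/2$ or $b=0$. Otherwise, the density on $[-x,x]$ is at most $(b\sqrt{2\pi})^{-1}e^{-a^2/(8b^2)}\le1/|a|$.

Projecting $B$ onto its first $k$ left singular vectors preserves $\sigma_k(B)$ and cannot increase the singular values of the product. After scaling, we may therefore assume that $B=\begin{pmatrix}F&H\end{pmatrix}$, where $F$ and $H$ have size $k$, and that $\sigma_k(B)=1$.

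Let $d_j$ be the distance from column $j$ of $F+HG$ to the span of its other columns. Denote by $F'$ and $G'$ the matrices $F$ and $G$ with column $j$ removed. Condition on $G'$, and choose a unit vector $v$ with $v^T(F'+HG')=0$. Then $d_j\ge|\xi|$, where $\xi=v^T(F+HG)[:,j]$ is normal with mean $a=v^TF[:,j]$ and standard deviation $b=\|v^TH\|$. Since $v^TF'=-v^THG'$, we have
\[
1\le\|v^TB\|^2=a^2+\|v^TF'\|^2+b^2\le(2+\|G'\|^2)\max(|a|,b)^2.
\]
Using~\eqref{eq:anti} and Theorem~\ref{thm:gauss}, we get
\[ \Pr(d_j\le x)\le2x\,\mathbb E\bigl(\sqrt2+\|G'\|\bigr)\le8\sqrt k\,x. \]
Every unit vector has an entry of magnitude at least $1/\sqrt k$, so $\sigma_k(F+HG)\ge\min_jd_j/\sqrt k$. A union bound over $j$ with $x=\sqrt k\,t$ completes the proof.
\end{proof}

\end{document}
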